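# State Space Models Select Important Tokens with a Single Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Nishikawa and Suzuki compared state space models (SSMs) with Transformers on piecewise $\gamma$-smooth functions, whose important tokens move with the input. Their main theorem gives SSMs the approximation and estimation rates of Transformers, and its proof simulates softmax attention once for each selected token. We give a short proof that does not simulate attention. One unweighted sum between two ReLU networks returns all the important tokens, exactly and in order, with network sizes independent of the sequence length. Every size bound improves. The printed theorem is false when read literally, for three separate reasons. We give a counterexample for each and prove the corrected statement.

## 1 Introduction

An SSM mixes tokens by a convolution whose filter is fixed before the input is seen. Attention chooses its weights from the input. One therefore expects a gap between the two when the location of the relevant tokens varies.

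Takakura and Suzuki (2023) formalized this situation by *piecewise $\gamma$-smooth functions*. Such a function sorts $V+1$ tokens by a smooth importance score and applies a smooth function to the sorted list. For Transformers they obtained the estimation rate $n^{-2a^\dagger/(2a^\dagger+1)}$ up to logarithms, where $a^\dagger$ measures smoothness. The main theorem of Nishikawa and Suzuki (2025, Section 4.3), cited below as NS, asserts the same approximation and estimation rates for SSMs alternating with fully connected networks (FNNs).

Their argument, the only one we know, extracts one token per layer by a softmax. Each round approximates exponentials, products and quotients, recovers the selected position through an arcsine, and masks that position by a kernel expansion. Errors must be tracked through all the rounds. This suggests a question:

> *Can a fixed filter select the important tokens without imitating attention?*

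It can, because the sum of the $i$ largest of the numbers $y_j$ equals

$$\min_\tau\Big\{i\tau+\sum_j(y_j-\tau)_+\Big\}.\tag{1}$$

The inner sum is a convolution of ReLU features with the constant filter. When the leading scores are separated, a coarse grid of thresholds contains a minimizer. Adding a small multiple of a token coordinate to each score leaves the top $i$ tokens unchanged, so the change in (1) reveals the sum of that coordinate over them.

Our contributions are the following.

1. We select and sort the important tokens exactly with one convolution (Section 3).
2. We deduce the approximation and estimation theorems with smaller networks (Section 4.3). The only outside results needed are the ReLU approximation of the cosine and the standard oracle inequality for least squares.
3. We list the three corrections to the printed statement and give the corresponding counterexamples. We also show that the query–key lemma and the associative recall theorem of NS are false (Section 4.4).

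**Other related works.** Formula (1) is due to Rockafellar and Uryasev (2000) and Ogryczak and Tamir (2003). A sum between two networks is the architecture of Zaheer et al. (2017). Our delay uses the telescoping identity familiar from comb filters (Hogenauer, 1981). The overall plan of scoring tokens, keeping the best few and applying an FNN comes from Takakura and Suzuki (2023), who built on the function spaces of Okumoto and Suzuki (2022). We truncate Fourier series by the classical enlarged hyperbolic cross (Dũng et al., 2018; see Dũng and Griebel, 2016, for infinite dimensions). Lower bounds for finite-state SSMs appear in Jelassi et al. (2024) and Cooper et al. (2026). Ours allows real states by counting sign patterns, as in Goldberg and Jerrum (1995).

**Notations.** We write $(u)_+=\max\{u,0\}$, $[l:r]=\{l,\dots,r\}$ and $[r]=[1:r]$. An input is $X=[\dots,x_{-1},x_0]$ with $x_t\in[0,1]^d$, and $X_t=[\dots,x_{t-1},x_t]$. For a finitely supported array $s$ of nonnegative integers, $|s|$ is the sum of its entries. Throughout, $V,T,n\ge2$.

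## 2 The Definition of the SSM Networks

We use the three kinds of layers of NS.

**(i) FNN layer.** The class $\Psi(L,W,S,B)$ consists of ReLU networks with depth at most $L$, width at most $W$, and at most $S$ nonzero parameters, all in $[-B,B]$. They act on each token separately. We compose them and run them in parallel in the usual way, carrying values by $u=(u)_+-(-u)_+$.

**(ii) Convolution layer.** A layer with $D$ channels and window $u\ge0$ is

$$g(Z)_{k,t}=\sum_{j=0}^{u}H_{k,j}(Az_{t-j})_k,\qquad H_{k,j}=c_{1,k}\cos\frac{2\pi j\omega_{1,k}}{u+1}+c_{2,k}\sin\frac{2\pi j\omega_{2,k}}{u+1}.$$

The entries of $A\in\mathbb R^{D\times D}$, $c_1,c_2,\omega_1,\omega_2$ lie in $[-B,B]$. The frequencies $0$ and $(u+1)/2$ give the filters $1$ and $(-1)^j$.

**(iii) Embedding layer.** The map $\mathrm{Emb}$ is a token-wise affine map $\mathbb R^d\to\mathbb R^D$ with parameters in $[-B,B]$.

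A *block* is a convolution followed by an FNN. The class $\mathcal S'(M,U,D,L,W,S,B)$ consists of an embedding followed by at most $M$ blocks, each with window at most $U$. The prediction is the first channel at position $0$, clipped to $[-R,R]$.

## 3 Exact Constructions: Selection and Delay

### 3.1 SSMs Sort Important Tokens with One Sum

**Lemma 3.1 (Selection).** *Let $0<\rho\le1$ and $r\in[V+1]$. There are FNNs $\phi_1,\phi_2$ with the following property. Let tokens $x_j\in[0,1]^d$ have scores $y_j\in[-2,2]$, for $j\in[-V:0]$, and let $(i)$ denote the index of the $i$-th largest score. If $y_{(i)}-y_{(i+1)}\ge\rho$ for all $i\le\min\{r,V\}$, then*

$$\phi_2\Big(\sum_{j=-V}^0\phi_1(x_j,y_j)\Big)=(x_{(1)},\dots,x_{(r)}).$$

*Both networks have $L\lesssim\log(2/\rho)$ and $W,S,B\lesssim rd/\rho$, and $\phi_1$ has $O(d/\rho)$ outputs.*

The sum is a convolution with window $V$ and filter $1$. This lemma replaces all the softmax rounds of NS.

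### 3.2 SSMs Retrieve Distant Tokens with Few Channels

The score of a token may depend on a few of its distant predecessors. The next lemma supplies them.

**Lemma 3.2 (Delay).** *Let $K\ge1$ and $J\subset[K]$. A network with at most $4|J|+1$ blocks outputs $x_t$ and $(x_{t-j})_{j\in J}$ at every position $t$. It has $O(d(|J|+1))$ channels and linear FNN layers. Its windows and parameters are bounded by $K$.*

Both proofs are in Appendix B.

## 4 Nonparametric Regression

### 4.1 Problem setting

We observe $n$ independent pairs $(X,Y)$ with $X\sim P_X$ and $Y=F^\circ(X)+\xi$, where $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$. The estimator $\hat F$ minimizes the empirical squared error over $\mathcal S'$. Its risk is $\mathcal R(\hat F,F^\circ)=\mathbb E\|\hat F-F^\circ\|_{2,P_X}^2$.

### 4.2 Piecewise $\gamma$-smooth functions

Index the coordinates by $\ell=(k,j)$, with $k\in[d]$ and $j\le0$. Let $h$ be real and square-integrable for the uniform measure. Its dyadic block $\delta_s(h)$ is the part of its Fourier series with frequencies $\nu$ satisfying $\lfloor2^{s_\ell-1}\rfloor\le|\nu_\ell|<2^{s_\ell}$ for all $\ell$. There are $2^{|s|}$ such frequencies.

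For a positive array $a$ with increasing rearrangement $\bar a$, the two types of smoothness are

$$\text{mixed: }\ \gamma(s)=\sum_\ell a_\ell s_\ell,\quad a^\dagger=\bar a_1;\qquad\text{anisotropic: }\ \gamma(s)=\max_\ell a_\ell s_\ell,\quad a^\dagger=\Big(\sum_\ell a_\ell^{-1}\Big)^{-1}.$$

An *importance function* $\mu$ gives the token $x_t$ the score $\mu(X_t)$. Let $(i)$ be the position in $[-V:0]$ with the $i$-th largest score, and put $\Pi(X)=[x_{(V+1)},\dots,x_{(1)}]$, indexed by $[-V:0]$. The target has the form $F^\circ=f\circ\Pi$. Since $P_X$ may be singular, we make explicit the convention that $f$ and $\mu$ equal the sums of their blocks where they are evaluated.

### 4.3 Approximation and Estimation by SSMs

**Assumption 4.1.** The functions $f,\mu\in L^2$ have smoothness $\gamma,\gamma'$ with arrays $a,a'$. There are constants $\alpha,\beta,\kappa>0$ and $c\in(0,1]$ such that the following hold, with statements about $X$ understood almost surely.

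1. $|F^\circ|\le R$, and $\|\delta_s(f)\circ\Pi\|_{2,P_X}\le2^{-\gamma(s)}$ for all $s$.
2. $|\mu(X_t)|\le1$ and $|\delta_s(\mu)(X_t)|\le2^{-\gamma'(s)}$ for all $s$ and all $t\in[-V:0]$.
3. $\mu(X_{(i)})-\mu(X_{(i+1)})\ge ci^{-\beta}$ for $i\in[V]$.
4. $a_{k,j}\ge\kappa|j|^\alpha$ and $a'_{k,j}\ge\kappa\log(|j|+1)$. Both arrays satisfy $\bar a_l\ge l^\alpha$ and $a^\dagger>0$, and also $\bar a_1<\bar a_2$ in the mixed case.

The norm of NS is $\big(\sum_s2^{\theta\gamma(s)}\|\delta_s(f)\circ\Pi\|_{p,P_X}^\theta\big)^{1/\theta}$. The block bound in condition 1 thus holds on their unit ball for every $p\ge2$ and $\theta\ge1$.

Implied constants may depend on $d,R,\sigma,a,a'$, the constants above, the exponent $b$ below, and a bound on the $L^2$ norms of $f$ and $\mu$. The last dependence arises because norms taken under $P_X$ do not bound Fourier coefficients.

**Theorem 4.2 (Approximation).** *Suppose Assumption 4.1 holds.*

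*(a) Let $b=a^\dagger$ for mixed smoothness, and fix any $b\in(0,a^\dagger)$ for anisotropic smoothness. For every $T$ there is $F\in\mathcal S'$ with $\|F-F^\circ\|_{2,P_X}\lesssim2^{-T}$ and*

$$\begin{gathered}M\lesssim(\log T)^{1/\alpha},\quad U\le\max\{V,T^{C}\},\quad D\lesssim T^{\beta/\alpha},\quad L\lesssim T^2,\\ W\lesssim2^{T/b},\quad S\lesssim2^{T/b}\,T^{\max\{2,1/\alpha\}},\quad\log B\lesssim T.\end{gathered}\tag{2}$$

*The constant $C$ and all implied constants are independent of $V$.*

*(b) If the constants may depend on $V$, the same holds with $b=a^\dagger$ for both types of smoothness and with every window equal to $V$.*

**Theorem 4.3 (Estimation).** *In either case of Theorem 4.2, let $\hat F$ be the least squares estimator over the class with budgets (2) at $T=\max\{2,\frac b{2b+1}\log_2n\}$. Then*

$$\mathcal R(\hat F,F^\circ)\lesssim n^{-\frac{2b}{2b+1}}(\log n)^{5+1/\alpha}\log V.$$

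The proofs are in Appendices C and D.

### 4.4 Comparison with the Printed Statements

With $q=5+2/\alpha+5\beta/\alpha$, NS allow

$$\begin{gathered}M\lesssim T^{1/\alpha},\quad D\lesssim T^q\log^2V,\quad L\lesssim T^q\log^5V,\\ W\lesssim2^{T/a^\dagger}T^q\log^3V,\quad S\lesssim2^{T/a^\dagger}T^q\log^5V,\quad\log B\lesssim T^q\log^3V.\end{gathered}\tag{3}$$

Their risk bound carries the factor $(\log n)^{21+10/\alpha+20\beta/\alpha}\log^{13}V$. For $b=a^\dagger$, each of our bounds is smaller. Our statement departs from theirs in three ways.

- **The importance function.** NS measure $\mu$ with the same $p$ as $F^\circ$, while attributing their assumptions to Takakura and Suzuki (2023). That paper takes $p=\infty$ for $\mu$ and a shift-invariant $P_X$, which together give our condition 2. The proof in NS also uses a uniform approximation of $\mu$ at every position.
- **The windows.** NS state $U=V$, but their proof gives the first layer its own window, with $\log U\asymp T$. Part (a) also lets windows vary between layers. They are all at most $V$ once $V\ge T^C$.
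- **The anisotropic endpoint.** We obtain every $b<a^\dagger$ uniformly in $V$, and $b=a^\dagger$ for each fixed $V$.

For fixed $V$, part (b) removes the last two differences. Uniformly in $V$, none of the three printed versions can be restored.

**Proposition 4.4.** *With constants independent of $V$, the approximation and estimation bounds of NS fail in each of these cases:*

*(a) $\mu$ is controlled only with a finite $p$, even if $P_X$ is shift-invariant;*

*(b) Assumption 4.1 holds and all windows are at most $V$;*

*(c) Assumption 4.1 holds with anisotropic smoothness, and the exponent is exactly $a^\dagger$.*

*In (a) and (c), no estimator of any kind attains the printed risk bound.*

The separate query–key claims of NS, which we do not use, also fail.

**Proposition 4.5.** *An SSM that retrieves the binary value attached to any one of $V$ keys, with the query placed last, satisfies $MD(MLW+\log V)\gtrsim V$. Hence the polylogarithmic bounds in Sections 3.2 and 3.3 of NS are false.*

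Both propositions are proved in Appendix E. The proofs of the theorems do not depend on them.

## 5 Conclusion

Separated scores can be sorted through a single sum of ReLU features. The regression theorem then reduces to approximating two smooth functions, with no error from the selection step.

**Limitations and future work.** We do not decide whether a single window shared by all layers, allowed to exceed $V$, can give bounds polylogarithmic in $V$. We make no claim about the input copying theorem of NS or about optimization.

## References

- J. Cooper, I. Diakonikolas, M. Ma and F. Sala. Expressivity-efficiency tradeoffs for hybrid sequence models. arXiv:2603.08859, 2026.
- D. Dũng and M. Griebel. Hyperbolic cross approximation in infinite dimensions. *J. Complexity*, 2016.
- D. Dũng, V. Temlyakov and T. Ullrich. *Hyperbolic Cross Approximation*. Birkhäuser, 2018.
- D. Elbrächter, D. Perekrestenko, P. Grohs and H. Bölcskei. Deep neural network approximation theory. *IEEE Trans. Inf. Theory*, 2021.
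- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- E. Hogenauer. An economical class of digital filters for decimation and interpolation. *IEEE Trans. ASSP*, 1981.
- S. Jelassi, D. Brandfonbrener, S. Kakade and E. Malach. Repeat after me: Transformers are better than state space models at copying. arXiv:2402.01032, 2024.
- N. Nishikawa and T. Suzuki. State space models are provably comparable to Transformers in dynamic token selection. *ICLR*, 2025. arXiv:2405.19036.
- W. Ogryczak and A. Tamir. Minimizing the sum of the $k$ largest functions in linear time. *Inf. Process. Lett.*, 2003.
- S. Okumoto and T. Suzuki. Learnability of convolutional neural networks for infinite dimensional input via mixed and anisotropic smoothness. *ICLR*, 2022.
- R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2000.
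- J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 2020.
- S. Takakura and T. Suzuki. Approximation and estimation ability of Transformers for sequence-to-sequence functions with infinite dimensional input. *ICML*, 2023.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov and A. Smola. Deep sets. *NeurIPS*, 2017.

# Appendix

## A Auxiliary Lemma

NS import their FNN approximation bound from Takakura and Suzuki (2023, Theorem D.3). By Proposition 4.4(c), its anisotropic case cannot be uniform in $V$, so we prove what we need.

We use one fact from Elbrächter et al. (2021, Section III). For $A\ge1$ and $0<\varepsilon<1/2$, an FNN with bounded width, bounded weights and depth $O(\log^2(1/\varepsilon)+\log A)$ approximates $\cos$ on $[-A,A]$ within $\varepsilon$.

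**Lemma A.1.** *Let $a$ be either array of Assumption 4.1, with smoothness $\gamma$, and choose $b$ for it as in Theorem 4.2(a). For each $\lambda\ge1$ there is a set $\Lambda\subset\{s:\gamma(s)\le2\lambda\}$ with*

$$\sum_{s\notin\Lambda}2^{-\gamma(s)}\lesssim2^{-\lambda},\qquad N:=\sum_{s\in\Lambda}2^{|s|}\lesssim2^{\lambda/b}.\tag{4}$$

*For $h\in L^2$, some FNN approximates $\sum_{s\in\Lambda}\delta_s(h)$ uniformly within $2^{-\lambda}$. It reads only the coordinates with $a_\ell\le2\lambda$, of which there are at most $(2\lambda)^{1/\alpha}$, and it has*

$$L\lesssim\lambda^2,\quad W\lesssim2^{\lambda/b},\quad S\lesssim2^{\lambda/b}\lambda^{\max\{2,1/\alpha\}},\quad\log B\lesssim\lambda.$$

*Proof.* Number the coordinates so that $a=\bar a$.

*Mixed case.* Put $\Delta=\gamma(s)-a^\dagger|s|$. It lies in $[0,\gamma(s)]$ and does not involve $s_1$. Take

$$\Lambda=\{\gamma(s)\le\lambda+\Delta/2\}=\{a^\dagger|s|\le\lambda-\Delta/2\}.$$

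Summing geometric series in $s_1$ bounds the two sums in (4) by

$$2\cdot2^{-\lambda}\sum_{s_2,s_3,\dots}2^{-\Delta/2}\qquad\text{and}\qquad2\cdot2^{\lambda/a^\dagger}\sum_{s_2,s_3,\dots}2^{-\Delta/(2a^\dagger)}.$$

For every $\varepsilon>0$, the sum $\sum2^{-\varepsilon\Delta}=\prod_{l\ge2}(1-2^{-\varepsilon(a_l-a_1)})^{-1}$ is finite, since $a_2>a_1$ and $a_l\ge l^\alpha$.

*Anisotropic case.* The number of $s$ with $\gamma(s)\le m$ is at most $\prod_l(1+m/a_l)$. This is $e^{o(m)}$ by dominated convergence, because $m^{-1}\log(1+m/a_l)\le1/a_l$. Thus $\sum_s2^{-\varepsilon\gamma(s)}<\infty$ for every $\varepsilon>0$.

Choose $\varepsilon\in(0,1/2]$ with $(1/a^\dagger+\varepsilon)/(1-\varepsilon)\le1/b$, and take $\Lambda=\{(1-\varepsilon)\gamma(s)\le\lambda\}$. Outside $\Lambda$ we have $2^{-\gamma(s)}\le2^{-\lambda}2^{-\varepsilon\gamma(s)}$. Inside it, $2^{|s|}\le2^{\gamma(s)/a^\dagger}\le2^{\lambda/b}2^{-\varepsilon\gamma(s)}$. Summing gives (4).

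*The network.* The truncated series is a sum of $N$ terms $c_\nu\cos(2\pi\langle\nu,x\rangle+\varphi_\nu)$ with $|c_\nu|\le\|h\|_{L^2}$ and $\|\nu\|_1\le N$. Approximate each cosine within $2^{-\lambda}/(N(2+\|h\|_{L^2}))=2^{-O(\lambda)}$ and add the results. Each term costs depth $O(\lambda^2)$, bounded width, and $O(\lambda^2+\lambda^{1/\alpha})$ weights of size $2^{O(\lambda)}$. ∎

## B Proof of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Put $\eta=\rho/2$ and $\mathcal T=\eta\mathbb Z\cap[-3,3]$. Write $x_j^k$ for the $k$-th coordinate of $x_j$, and set $x_j^0=0$. Let $\phi_1$ output $(y_j+\eta x_j^k-\tau)_+$ for all $k\in[0:d]$ and $\tau\in\mathcal T$. We claim that, for $i\in[r]$,

$$\Phi_i^k:=\min_{\tau\in\mathcal T}\Big\{i\tau+\sum_j(y_j+\eta x_j^k-\tau)_+\Big\}=\sum_{l\le i}\big(y_{(l)}+\eta x_{(l)}^k\big).$$

Keeping only the top $i$ terms and using $(u)_+\ge u$ gives "$\ge$". For equality, take a grid point $\tau$ in $[y_{(i+1)}+\eta,\,y_{(i)}]$, an interval of length at least $\eta$. If $i=V+1$, take $\tau\le-2$ instead. The arguments of the top $i$ terms are then nonnegative and all others are nonpositive. This proves the claim.

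With $\Phi_0^k=0$, it follows that

$$x_{(i)}^k=\frac{(\Phi_i^k-\Phi_i^0)-(\Phi_{i-1}^k-\Phi_{i-1}^0)}{\eta}.$$

The network $\phi_2$ computes the $r(d+1)$ minima by binary trees of $\min\{u,v\}=u-(u-v)_+$ and applies this linear map. The size bounds follow from $|\mathcal T|\lesssim1/\rho$. ∎

*Proof of Lemma 3.2.* Start with an identity block of window $0$. Let $z_t$ be the data currently carried, and let $m$ be odd. One block of window $m-1$ computes

$$u_t=\sum_{j=0}^{m-1}z_{t-j},\qquad v_t=\sum_{j=0}^{m-1}(-1)^jz_{t-j}.$$

A second convolution, of window $1$, computes

$$u_t-u_{t-1}=z_t-z_{t-m},\qquad v_t+v_{t-1}=z_t+z_{t-m}.$$

A linear map recovers $z_t$ and $z_{t-m}$. Keep $z_t$ and append only the $d$ delayed channels that are wanted. An even delay is an odd delay followed by a delay of one. Each element of $J$ therefore costs at most four blocks and $2d$ more carried channels. ∎

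## C Proof of Theorem 4.2

**Step 1: the outer function.** Apply Lemma A.1 to $f$ with $\lambda=T$. By condition 1 and (4), the resulting FNN satisfies

$$\|\hat f\circ\Pi-F^\circ\|_{2,P_X}\lesssim2^{-T}.$$

Since $a_{k,j}\ge\kappa|j|^\alpha$, it reads only $x_{(1)},\dots,x_{(r)}$, for some $r\in[V+1]$ with $r\lesssim T^{1/\alpha}$.

**Step 2: the scores.** Put $\rho=cr^{-\beta}/2$. Apply Lemma A.1 to $\mu$, with $\lambda$ a sufficiently large multiple of $\log T$. By condition 2 and (4), almost surely

$$|\hat\mu(X_t)-\mu(X_t)|\le\rho/2\qquad\text{for all }t\in[-V:0].$$

The estimated scores lie in $[-2,2]$. For $i\le\min\{r,V\}$, condition 3 places the estimated scores of the true top $i$ tokens at least $\rho$ above all the others. So Lemma 3.1 applies to these scores and returns the true $x_{(1)},\dots,x_{(r)}$.

The network $\hat\mu$ has depth $O(\log^2T)$, and its size and weights are $T^{O(1)}$. It reads $O((\log T)^{1/\alpha})$ coordinates. Their lags are at most $e^{2\lambda/\kappa}\le T^C$ by condition 4.

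**Step 3: assembly.** Fetch these lags by Lemma 3.2. Extend the last FNN so that it outputs $\phi_1(x_t,\hat\mu(X_t))$. Add one block that sums over the window $V$ and applies $\hat f\circ\phi_2$. The output at position $0$ equals $\hat f\circ\Pi$ almost surely, and clipping does not increase its error.

There are $O((\log T)^{1/\alpha})$ blocks and $O(1/\rho+(\log T)^{1/\alpha})=O(T^{\beta/\alpha})$ channels. Apart from $\hat f$, every FNN component has depth $O(\log^2T)$, and all sizes and weights are $T^{O(1)}$. These are dominated by the bounds for $\hat f$, which gives (2) and proves (a).

**Part (b).** Fix $V$. In the anisotropic case, restrict $a$ to the $d(V+1)$ variables of $f$. This strictly increases $(\sum_\ell a_\ell^{-1})^{-1}$, so the proof of Lemma A.1 allows $b=a^\dagger$.

Take $r=V+1$. Then $\rho$ does not depend on $T$, and we may use a fixed $\hat\mu$ with lags at most some $K\ge1$. Replace Lemma 3.2 as follows. A convolution of window $V$ with frequencies $0,\dots,V$ computes the discrete Fourier transform of $z_t,\dots,z_{t-V}$, and a linear FNN inverts it. Repeating this $\lceil K/V\rceil$ times supplies every required lag at a cost independent of $T$. ∎

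## D Proof of Theorem 4.3

We use the standard oracle inequality (Schmidt-Hieber, 2020, Lemma 4; for sequence inputs, Takakura and Suzuki, 2023, Theorem 5.2). Suppose $F^\circ$ and all members of a class $\mathcal F$ are bounded by $R$. If $\mathcal F$ has a sup-norm $1/n$-cover of size at most $\mathcal N$, where $\mathcal N\ge3$, then least squares over $\mathcal F$ satisfies

$$\mathcal R(\hat F,F^\circ)\lesssim\inf_{F\in\mathcal F}\|F-F^\circ\|_{2,P_X}^2+\frac{\log\mathcal N}n.\tag{5}$$

To bound $\mathcal N$, assume $B\ge1$ and $D\ge d$, and put $Q=20B(W+D+U+1)$. A network is a composition of at most $m=M(L+2)+1$ elementary maps. Each is either a token-wise affine map, possibly followed by ReLU, or a channel-wise convolution.

Filter entries are bounded by $2B$. They change by at most $(2+4\pi B)\eta$ when the parameters change by at most $\eta$. Hence two elementary maps of the same shape with $\eta$-close parameters satisfy, in the sup norm,

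$$1+\|\varphi(Z)\|\le Q(1+\|Z\|),\qquad\|\varphi(Z)-\varphi'(Z')\|\le Q\|Z-Z'\|+Q\eta(1+\|Z\|).$$

By induction, two networks of the same shape with $\eta$-close parameters differ by at most $2mQ^m\eta$.

There are $Q^{O(m)}$ choices of depths, widths and windows. Each has at most $mQ^2$ parameters, of which $O(M(S+D^2))$ are nonzero. Choosing their locations and rounding them with $\eta=1/(2nmQ^m)$ gives

$$\log\mathcal N\lesssim M(S+D^2)(ML\log Q+\log n).\tag{6}$$

Under (2), $\log Q\lesssim T+\log V$ and $\log n\lesssim T$, so (6) is $O(2^{T/b}T^{5+1/\alpha}\log V)$. Theorem 4.2 bounds the infimum in (5) by $O(4^{-T})$. Finally, $4^{-T}\asymp2^{T/b}/n\asymp n^{-2b/(2b+1)}$. ∎

When $b=a^\dagger$, the same proof covers least squares over the larger budgets (3). There (6) is $O(2^{T/a^\dagger}T^{3q+2/\alpha}\log^{13}V)$, which gives the risk bound printed in NS.

## E Proof of Propositions 4.4 and 4.5

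We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12). Consider laws indexed by $\{\pm1\}^N$ whose Kullback–Leibler divergence between neighbours is at most $A$. Every estimator of the signs then makes at least $Ne^{-A}/4$ errors in expectation under some law.

Suppose the input space splits into $N$ equally likely cells, and on each cell the target may independently take either of two values $2\varepsilon$ apart. Neighbours have divergence $2n\varepsilon^2/(N\sigma^2)$. Rounding the cell averages of an estimator therefore shows that

$$n\le N/\varepsilon^2\quad\Longrightarrow\quad\text{every estimator has worst-case risk}\ \gtrsim\varepsilon^2.\tag{7}$$

By (5) and (6), the printed approximation bound implies the printed risk bound. In (a) and (c) it suffices to refute the latter. All three examples have $\alpha=1$, $\beta=2$, fixed arrays and separation constants, and bounded $L^2$ norms.

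*Proof of Proposition 4.4(a).* Use tokens $(u,w)$ and mixed smoothness $a_{k,-j}=a'_{k,-j}=2j+k$. For $\zeta\in\{\pm1\}^N$, disjoint bumps give a smooth, odd, $1$-periodic function $h$ with $|h|\le1$, $\|h^{(4)}\|_\infty\lesssim N^4$ and $h(l/(4N))=\zeta_l$ for $l\in[N]$. Put

$$\mu(X)=\tfrac14\big(\cos2\pi u_0+h(w_0)\big),\qquad F^\circ=\tfrac12\cos2\pi u_{(1)}.$$

Let the input have period $V+1$ and a uniformly random phase. A period contains the tokens $(u,0)$ with $\cos2\pi u=1/(i+1)$, one for each $i\in[V]$. It also contains one token $(1/4,\,l/(4N))$, where $l$ is uniform on $[N]$. This last token ranks first or last according to $\zeta_l$, so $F^\circ$ is $0$ or $1/4$ accordingly. Separation holds with $c=1/24$.

Each $\delta_s(h)$ vanishes at $0$ and is $O(N^42^{-3s})$. Also $P(w_0\ne0)=1/(V+1)$. The norm of $\mu$ with exponent $p$ is therefore at most $\frac12+O(N^4V^{-1/p})$, which is at most $1$ for a suitable $V\asymp N^{4p}$. At $n=N$, (7) gives risk $\gtrsim1$, while the printed bound tends to zero. ∎

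*Proof of Proposition 4.4(b).* Take $d=1$ and mixed smoothness $a_{-j}=j+1$. Let $a'_{-j}=2j+1$, except that $a'_{-8^k}=2k$ for $k\ge1$. For $V=2^k$, put

$$\mu(X)=\tfrac14\cos2\pi x_0+\tfrac1{8V^2}\cos2\pi x_{-V^3},\qquad F^\circ=2^{-V-1}\sin2\pi x_{(V+1)}.$$

Both have norm at most $1$. Fix $x_{-i}\in[0,1/4]$ with $\cos2\pi x_{-i}=1/i$ for $i\in[V]$, and set $x_0=1-x_{-V}$. Let $x_{-V^3}$ be uniform on $\{0,1/2\}$, and let all other tokens equal $1/4$.

The scores are $1/(4i)$ for $x_{-i}$ and $1/(4V)\pm1/(8V^2)$ for $x_0$, so separation holds with $c=1/32$. The token $x_{-V^3}$ decides whether $x_0$ or $x_{-V}$ ranks last. It thus decides the sign of $F^\circ$, and $|F^\circ|\ge2^{-V-2}$.

At $T=2V$, a network with $M\lesssim T$ and windows at most $V$ sees only lags $O(V^2)$. For large $V$ it misses $x_{-V^3}$, so its error is at least $2^{-V-2}\gg2^{-T}$. Taking $n=2^{6V}$ refutes the risk bound too. ∎

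*Proof of Proposition 4.4(c).* Use tokens $(u,w)$ and $p=\theta=2$. For the token of rank $i$, give $u$ smoothness $16^k$ when $2^{k-1}\le i<2^k$, and give $w$ smoothness $16^i$. Let $a'=a$, $\mu(X)=2^{-16}\sin2\pi w_0$, $T=16^K$ and $V=2^K$. The intervals

$$I_i=\Big\{w\in[0,\tfrac14]:\ \tfrac1{2i}\le\sin2\pi w\le\tfrac1{2i-1}\Big\}$$

have length $\gtrsim i^{-2}$, and choosing one point from each gives separated scores.

For each coordinate $\ell$ of the $V+1$ tokens, take $n_\ell=2^{\lfloor T/a_\ell\rfloor+1}-1$ equally spaced points modulo $1$. Translate the $w$-grid of token $i$ so that it contains the left endpoint of $I_i$. Let $G$ be the product grid, and let $G'$ be its subset on which token $i$ has $w\in I_i$ for every $i$. Draw $(x_0,\dots,x_{-V})$ uniformly from $G'$ and set earlier tokens to zero.

We now count $N=|G'|$. If $a_\ell\le T$, then $T/a_\ell$ is an integer and $n_\ell\ge\frac32\,2^{T/a_\ell}$. There are at least $2^K-1$ such coordinates. The rest of the infinite array satisfies $\sum_{a_\ell>T}T/a_\ell=2^K/14+1/15$. Passing to $G'$ keeps a fraction at least $\prod_{i\le K}|I_i|$ of $G$, since the other $w$-grids are single points. For large $K$,

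$$\log_2N\ge\frac T{a^\dagger}+\Big(\log_2\frac32-\frac1{14}\Big)2^K-O(K\log K)\ge\frac T{a^\dagger}+2^{K-1}.$$

The characters in the blocks with $\gamma(s)\le T$ form an orthogonal basis of the functions on $G$. Use them to interpolate arbitrary values $\pm2^{-T}$ on $G'$ and zero on $G\setminus G'$. The interpolant $f$ satisfies

$$\sum_s4^{\gamma(s)}\|\delta_s(f)\circ\Pi\|_{2,P_X}^2\le\frac{4^T}N\sum_s\sum_G|\delta_s(f)|^2=\frac{4^T}N\sum_G|f|^2=1.$$

All these targets therefore lie in the unit ball of NS. For $n=\lfloor4^T2^{T/a^\dagger+2^{K-1}}\rfloor$, (7) gives risk $\gtrsim4^{-T}$. The printed bound is $4^{-T}2^{-\Omega(2^K)+O(K)}$, a contradiction. ∎

*Proof of Proposition 4.5.* Fix the keys and let the values range over $v\in\{0,1\}^V$. Earlier positions do not see the query. They affect the last position only through their contributions to its $M$ convolution sums, which form a vector $z(v)\in\mathbb R^{MD}$.

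For each query, the answer is determined by the sign of a ReLU network in $z$ with at most $H=MLW$ units. This network is the output minus $1/2$, or the difference of the two decoder scores. By enumerating activation patterns, all $V$ answers are determined by the signs of at most $m=V(H+1)2^H$ affine functions of $z$. These have at most $(2m+1)^{MD}$ sign vectors. Hence $2^V\le(2m+1)^{MD}$, which is the stated bound.

For the associative recall theorem, take a dictionary of $V+2$ words. For the query–key lemma, take the $V=2^{d'}$ keys in $\{\pm1\}^{d'}$, a zero key and value at the last position, gap $1$ and accuracy $1/4$. In both cases NS allow only sizes polylogarithmic in $V$. ∎
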